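\documentclass[11pt,reqno]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hy}{\hat{y}}
\newcommand{\by}{\bar{y}}
\newcommand{\bb}{\bar{b}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Tight Linear Rates for Constant-Step Stochastic Primal-Dual Three Operator Splitting with Smooth Data Terms and Asymmetric Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
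We determine, up to absolute constants, the worst-case mean-square linear rate of the stochastic primal-dual three operator splitting algorithm with regularization-by-denoising (TOS-SPDHG-RED) of Tang, Ehrhardt and Sch\"onlieb. We assume smooth convex data terms, a nonexpansive denoiser, constant scalar step sizes, and quadratic growth of the problem as a whole. Let $n$ be the number of data blocks, and let $\kappa_A\ge n$ and $\kappa_D\ge2$ be the condition numbers of the data term and the prior. If the prior is a gradient, the optimally tuned algorithm needs $\Theta(\kappa_D+\sqrt{n\kappa_A})$ block updates per digit of accuracy. For general nonexpansive denoisers it needs
\[
\Theta\big(\kappa_D+\min\{\kappa_A,\ \sqrt{n\kappa_A}\,\kappa_D^{1/4}\}\big).
\]
The lower bound holds on a single least-squares problem, for all i.i.d.\ samplings, constant scalar step sizes and extrapolation parameters. The matching upper bound allows nonlinear denoisers and convex constraints. Restarting from the ergodic average removes the extra factor. On the hard example, so does the equivariant variant with one random reflection.
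\end{abstract}

\section{Introduction}

Image reconstruction with a denoising prior leads to inclusions of the form
\begin{equation}\label{prob}
0\in\sum_{i=1}^nA_i^T\nabla f_i(A_ix)+\partial g(x)+B(x),\qquad B(x)=\nabla h(x)+\lambda(x-\cD(x)).
\end{equation}
Here $f_i(A_ix)$ is the misfit of the $i$-th block of measurements, $g$ is a convex penalty or constraint, $h$ is a smooth convex regularizer, and the denoiser $\cD$ enters through regularization-by-denoising (RED) \citep{romano}. For $\lambda=0$, \citet{tang} combined the splitting of \citet{condat} and \citet{vu} with the random dual updates of SPDHG \citep{cers}. They proved an ergodic $O(1/K)$ rate for the resulting method, TOS-SPDHG, and remarked that strong convexity, for example of the conjugates $f_i^*$, should give faster rates. They also introduced, without convergence guarantees, TOS-SPDHG-RED and its equivariant version TOS-SPDHG-eRED. Both handle $x-\cD(x)$ as if it were one more gradient. Practical denoisers have non-symmetric Jacobians, so this field is not a gradient \citep{reehorst}. We ask how fast these algorithms can be, and what the asymmetry costs.

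Suppose that each $\nabla f_i$ is $1$-Lipschitz, $\|A_i\|\le a$, $B$ is $1/L$-cocoercive, and the whole problem has growth constant $\mu$. We do not require any single term to supply $\mu$, since in sparse-view tomography the data control some directions and the prior controls others. Put
\[
\kappa_A=na^2/\mu,\qquad\kappa_D=L/\mu .
\]
When $B=0$ and $g$ itself is $\mu$-strongly convex, stochastic primal-dual methods need $O(n+\sqrt{n\kappa_A})$ block updates per digit \citep{zhang,cers}, which is the optimal order for finite sums \citep{woodworth,lan}. \citet{wang} let the strong convexity come from the data; for unregularized least squares their guarantee is in general not accelerated. Linear rates under general error bounds are due to \citet{alacaoglu} and \citet{fercoq}, and momentum variants of the Condat--V\~u method to \citet{driggs} and \citet{sadiev}. All of these concern minimization problems. For games, \citet{azizian} showed that imaginary eigenvalues limit the acceleration of methods that evaluate the whole vector field, a model which excludes splitting methods. \citet{terris} found that averaging a denoiser over a group reduces its asymmetry, and \citet{renaud} analyzed equivariant RED as a stochastic gradient method. We know of no earlier matching bounds for a primal-dual splitting applied to \eqref{prob}.

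In this work we give such bounds for constant scalar step sizes. Let $\eta$ measure the asymmetry of $B$, as in (A4) below, and define
\begin{equation}\label{K}
\omega=\max\big\{\mu,\min\{\eta,\sqrt{\mu L}\}\big\},\qquad
\cK(\eta)=\kappa_D+\min\Big\{\kappa_A,\ \sqrt{n\kappa_A}\,\sqrt{\omega/\mu}\Big\}.
\end{equation}
For $\kappa_A\ge n$ and $\kappa_D\ge2$, the worst-case number of block updates per digit of optimally tuned TOS-SPDHG-RED is $\Theta(\cK(\eta))$ in mean square (Corollary~\ref{cor:tuned} and Theorem~\ref{thm:lower}). Thus asymmetry below $\mu$ is free, and its cost saturates at $\eta=\sqrt{\mu L}$, which is a relative asymmetry $\eta/L$ of only $\kappa_D^{-1/2}$. For example, take $\kappa_A=n^{5/3}$ and $\kappa_D=n^{4/3}$. A gradient prior costs $\Theta(n^{4/3})$, while a nonexpansive denoiser can cost $\Theta(n^{5/3})=\Theta(\kappa_A)$, so that all the acceleration is lost. We also find the worst-case rate for each pair of step sizes in an explicit range, and show that a restart brings the cost back to $O(\cK(0))$.

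\section{Stochastic three operator splitting with denoising priors}

We treat the three algorithms of \citet{tang} together. Write $A=(A_1;\dots;A_n)$ and $f(z)=\sum_if_i(z_i)$; all spaces are finite-dimensional. Let a finite group $G$ act by orthogonal matrices $\mathcal T_r$. For $r$ uniform on $G$, set
\[
B_r(x)=\nabla h(x)+\lambda\big(x-\mathcal T_r^{-1}\cD(\mathcal T_rx)\big),\qquad B=\E B_r .
\]
From now on \eqref{prob} refers to this $B$. Let $\bS$ be a random nonempty subset of $\{1,\dots,n\}$ with $p_i=\mathbb P(i\in\bS)>0$. The parameters are $\tau,\sigma_i>0$ and $\theta\ge0$, and all draws below are independent.
\begin{eqnarray*}
&&\textbf{TOS-SPDHG-eRED}\text{: given }x^0,\ y^0,\text{ set }\by^0=y^0\\
&&\text{For }k=0,1,2,\dots\\
&&\left\lfloor\begin{array}{l}
\text{Draw }r_k\sim G\text{ and }\bS_k\sim\bS\\
x^{k+1}=\prox_{\tau g}\big(x^k-\tau(A^T\by^k+B_{r_k}(x^k))\big)\\
y_i^{k+1}=\begin{cases}\hy_i^{k+1}:=\prox_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^{k+1})&\text{if }i\in\bS_k\\ y_i^k&\text{otherwise}\end{cases}\\
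\by_i^{k+1}=y_i^{k+1}+\theta p_i^{-1}(y_i^{k+1}-y_i^k)
\end{array}\right.
\end{eqnarray*}
The trivial group gives TOS-SPDHG-RED, and $\lambda=0$ gives TOS-SPDHG. In the analysis $\hy_i^{k+1}$ is defined for every $i$, sampled or not.

\subsection{The problem class}

Let $P=g+f\circ A$. We make four assumptions.
\begin{itemize}
\item[(A1)] $g$ is proper, convex and lower semicontinuous. Each $f_i$ is convex with $1$-Lipschitz gradient.
\item[(A2)] $\|B_r(x)-B_r(x')\|^2\le L\la B_r(x)-B_r(x'),x-x'\ra$ for all $r,x,x'$.
\item[(A3)] Problem \eqref{prob} has a solution $x^\star$, and for some $\mu>0$ and all $x$,
\[
P(x)-P(x^\star)+\la B(x),x-x^\star\ra\ge\tfrac\mu2\|x-x^\star\|^2 .
\]
\item[(A4)] $B-\nabla\phi$ is $\eta$-Lipschitz for some differentiable convex $\phi$.
\end{itemize}
Other smoothness constants in (A1) can be absorbed into $A_i$. Assumption (A2) holds with $L=L_h+2\lambda$ if $h$ is convex and $L_h$-smooth and $\cD$ is nonexpansive. Assumption (A3) holds if $\partial P+B$ is $\mu$-strongly monotone: integrate along the segment from $x^\star$ to $x$ and use the monotonicity of $B$. Assumption (A4) only names a parameter, since by (A2) it always holds with $\phi=\frac L4\|\cdot\|^2$ and $\eta=L/2$. For linear $B$ one can take $\eta=\|B-B^T\|/2$. We write
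\[
y^\star=\nabla f(Ax^\star),\qquad\varsigma^2=\E\|B_r(x^\star)-B(x^\star)\|^2 .
\]
Note that $\varsigma=0$ for TOS-SPDHG and TOS-SPDHG-RED. The letters $C$ and $C_j$ denote absolute constants, and $s\lesssim t$ means $s\le Ct$.

\section{Convergence Analysis for TOS-SPDHG-RED and TOS-SPDHG-eRED}

As in \citet{cers} and \citet{tang}, the step sizes are tied to the sampling by an expected separable overapproximation (ESO).

\begin{definition}
Suppose that $p_i=p$ for all $i$, and that
\begin{equation}\label{eso}
\E\Big\|\sum_{i\in\bS}A_i^Tz_i\Big\|^2\le pv\|z\|^2\qquad\text{for all }z.
\end{equation}
The parameters are \emph{admissible} if $\theta=1$, $\sigma_i=\sigma\le1$ for all $i$, $\tau L\le1/8$ and $\tau\sigma v/p\le1/8$. We then put $\delta=p\sigma$ and
\begin{equation}\label{M}
M=\frac1\delta+\frac1{\tau\mu}+\min\Big\{\frac{\tau\eta^2}{\mu\delta^2},\ \frac1\delta\sqrt{\frac L\mu},\ \frac1{\tau\sigma\mu}\Big\}.
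\end{equation}
\end{definition}
Apart from $\sigma\le1$, this is the scalar form $\tau L+\tau\sigma v/p<1$ of the condition of \citet{tang}, with a fixed margin. For uniform serial sampling, $p=1/n$ and we can take $v=a^2$.

\subsection{Convergence analysis}

Throughout this section (A1)--(A4) hold and the parameters are admissible. Let $\Delta^k=y^k-y^{k-1}$, with $\Delta^0=0$, and
\[
N_k=\E\Big(\frac{\|x^k-x^\star\|^2}\tau+\frac{\|y^k-y^\star\|^2+\|\Delta^k\|^2}\delta\Big).
\]
The two lemmas concern a window of $K\ge1$ iterations starting at any fixed time. We relabel that time as $0$, so that within a window $\Delta^0$ need not vanish. Unmarked sums run over $1\le k\le K$. For $\alpha\in[\delta/2,p/2]$ we compare the iterates with the moving average
\[
u^0=x^\star,\qquad u^k=(1-\alpha)u^{k-1}+\alpha x^k,
\]
and we set
\[
R=N_0+K\tau\varsigma^2,\quad X=\sum\E\|x^k-x^\star\|^2,\quad U=\sum\E\|u^k-x^\star\|^2,\quad W=\sum\E\|x^k-u^k\|^2 .
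\]
The first lemma bounds the error of the average, whatever the asymmetry. The second bounds the oscillation around the average, and this is where the asymmetry enters.

\begin{lemma}\label{lem:slow}
For $\alpha\in[\delta/2,p/2]$ we have $U\le C\dfrac{\alpha^2}{\mu\delta^2}R$.
\end{lemma}

\begin{lemma}\label{lem:osc}
For $\alpha\in[\delta/2,p/2]$ we have $W\le C\dfrac\tau\delta R+\dfrac{4\tau^2}{\alpha^2}\min\{\eta^2X,\ CLR\}$.
\end{lemma}

Optimizing over $\alpha$ gives the rate of the last iterate.

\begin{theorem}\label{thm:upper}
Under (A1)--(A4) and with admissible parameters, for all $k\ge0$,
\[
N_k\le C\exp\Big(-\frac k{CM}\Big)N_0+CM\tau\varsigma^2 .
\]
\end{theorem}

\begin{corollary}\label{cor:tuned}
Assume (A1)--(A4), $\|A_i\|\le a$, $a^2\ge\mu$ and $L\ge2\mu$. Use uniform serial sampling and $\theta=1$.
\begin{itemize}
\item[(i)] The step sizes $\sigma=\min\{1,\sqrt\omega/a\}$ and $\tau=1/(8\mu\cK(\eta))$ are admissible and give $M\le17\cK(\eta)$. If $\varsigma=0$ and $0<\varepsilon\le1/2$, then $N_k\le\varepsilon N_0$ after $O(\cK(\eta)\log(1/\varepsilon))$ iterations.
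\item[(ii)] Take $\sigma=\sqrt\mu/a$ and $\tau=1/(8\mu\cK(0))$. Restart the algorithm every $K=\lceil C_0\cK(0)\rceil$ iterations from $x_{(K)}=\frac1K\sum x^k$ and $y_{(K)}=\frac1K\sum y^k$. Whatever the value of $\eta$, each restart replaces $N_0$ by at most $\frac12(N_0+K\tau\varsigma^2)$.
\end{itemize}
\end{corollary}

Restarting from the average is the scheme of \citet{applegate} and \citet{fercoq}. Part (ii) shows that it removes the dependence on $\eta$.

\subsection{Convergence proof}

The energy inequality below is the usual one for SPDHG \citep{cers,tang}. Testing a subgradient against an average of past iterates is the idea behind the multipliers of \citet{zames}. We also use Minty's monotonicity trick, a replace-one stability argument in the manner of \citet{bousquet}, and a convex-combination representation in the manner of \citet{approx}.

\paragraph{Normalization.}
Translate $(x^\star,y^\star)$ to the origin, and replace $g$, $f$ and $B_r$ by
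\begin{gather*}
g(x^\star+\cdot)-g(x^\star)+\la A^Ty^\star+B(x^\star),\cdot\ra,\\
f(Ax^\star+\cdot)-f(Ax^\star)-\la y^\star,\cdot\ra,\qquad B_r(x^\star+\cdot)-B(x^\star).
\end{gather*}
Translate $\phi$ as well and subtract its tangent at the origin. The iteration keeps its form. Now $B(0)=0$, the functions $g,g^*,f,f^*,\phi$ are nonnegative and vanish at $0$, and (A3) reads
\begin{equation}\label{growth}
\tfrac\mu2\|x\|^2\le P(x)+\la B(x),x\ra .
\end{equation}
Smoothness gives $f\le\frac12\|\cdot\|^2$ and $\|\nabla f\|^2\le2f$, and hence
\begin{equation}\label{smooth}
f^*(y)\ge\tfrac12\|y\|^2,\qquad f(z+e)\le2f(z)+\|e\|^2 .
\end{equation}

All our random vectors take finitely many values. We write $[u,w]=\E\la u,w\ra$ and $|u|^2=[u,u]$. Put
\[
b^k=B_{r_k}(x^k),\qquad\bb^k=B(x^k),\qquad q^k=(\hy^k-y^{k-1})/\sigma,\qquad\epsilon^k=\Delta^k-\delta q^k .
\]
The two proximal steps say that
\begin{equation}\label{opt}
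\xi^{k+1}:=\frac{x^k-x^{k+1}}\tau-A^T\by^k-b^k\in\partial g(x^{k+1}),\qquad\zeta^k:=Ax^k-q^k\in\partial f^*(\hy^k).
\end{equation}
Let $\mathcal F_k$ be generated by the $r_j$ with $j<k$ and the $\bS_j$ with $j<k-1$. Then $x^k,u^k,y^{k-1},\hy^k$ are $\mathcal F_k$-measurable. The vectors $\epsilon^k$ and $b^k-\bb^k$ are $\mathcal F_{k+1}$-measurable and have mean zero given $\mathcal F_k$. By \eqref{eso} and admissibility,
\begin{equation}\label{eso2}
|\Delta^k|^2=\delta\sigma|q^k|^2,\qquad\tau|p^{-1}A^T\Delta^k|^2\le\frac{|\Delta^k|^2}{8\delta},\qquad\tau\delta\|A\|^2\le1 .
\end{equation}
The last bound uses $p\|A\|^2\le v$, which is Jensen's inequality applied to \eqref{eso}.

\paragraph{The energy inequality.}
Define
\[
E_k=\frac{|x^k|^2}{2\tau}+\frac{|y^k|^2}{2\delta}+\frac{|\Delta^k|^2}{4\delta}-\frac1p[Ax^k,\Delta^k].
\]
By \eqref{eso2} the last term is at most $|x^k|^2/(4\tau)+|\Delta^k|^2/(8\delta)$ in modulus, so $N_k/8\le E_k\le N_k$. From \eqref{opt}, averaging over $\bS_k$ in the second line,
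\begin{align*}
[\xi^{k+1},x^{k+1}]&=\frac{|x^k|^2-|x^{k+1}|^2-|x^{k+1}-x^k|^2}{2\tau}-[Ax^{k+1},y^k+\Delta^k/p]-[b^k,x^{k+1}],\\
[\zeta^{k+1},\hy^{k+1}]&=\frac{|y^k|^2-|y^{k+1}|^2-|\Delta^{k+1}|^2}{2\delta}+[Ax^{k+1},y^k+\Delta^{k+1}/p].
\end{align*}
Add these identities and apply Young's inequality to $[x^{k+1}-x^k,\,p^{-1}A^T\Delta^k+b^k]$. This gives
\begin{equation}\label{energy}
\begin{aligned}
E_k-E_{k+1}\ge{}&[\xi^{k+1},x^{k+1}]+[\zeta^{k+1},\hy^{k+1}]+\frac{|\Delta^{k+1}|^2}{4\delta}\\
&+\Big(\frac{|\Delta^k|^2}{4\delta}-\tau|p^{-1}A^T\Delta^k|^2\Big)+\Big([b^k,x^k]-\tau|b^k|^2\Big).
\end{aligned}
\end{equation}
The first parenthesis is nonnegative. By (A2), $|b^k|^2\le2L[\bb^k,x^k]+2\varsigma^2$, so the second is at least $\frac12[\bb^k,x^k]-2\tau\varsigma^2$. Also $\la\xi^k,x^k\ra=g(x^k)+g^*(\xi^k)$ and $\la\zeta^k,\hy^k\ra=f(\zeta^k)+f^*(\hy^k)$. In particular
\begin{equation}\label{mono}
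E_{k+1}\le E_k+2\tau\varsigma^2,\qquad\text{and}\qquad N_k\lesssim R\quad(0\le k\le K+1).
\end{equation}
Summing \eqref{energy} over $0\le k\le K$ gives
\begin{equation}\label{budget}
\begin{gathered}
\sum\E\big(g(x^k)+g^*(\xi^{k+1})+f(\zeta^k)+f^*(\hy^k)\big)\lesssim R,\\
\sum\Big([\bb^k,x^k]+\tau|b^k|^2+\frac{|\Delta^k|^2}\delta+\sigma|q^k|^2\Big)\lesssim R,\qquad\sum_{k=0}^K|y^k|^2\lesssim R .
\end{gathered}
\end{equation}
For the last sum we used $y^k=\hy^{k+1}-\sigma q^{k+1}$, $\sigma\le1$ and \eqref{smooth}.

\paragraph{Correlation of the noise with the iterates.}
Let $\gamma_j=|\Delta^j|^2/\delta+\tau|b^j|^2$. We claim that for $j,l\ge1$,
\begin{equation}\label{stab}
\big|[p^{-1}A^T\epsilon^j,x^l]\big|+\big|[b^j-\bb^j,x^l]\big|\lesssim\gamma_j .
\end{equation}
Let $m$ be either of the two noise vectors, so that $|m|^2\le\gamma_j/\tau$. Run the algorithm a second time, with $(\bS_{j-1},r_j)$ replaced by an independent copy and all other draws unchanged. Its primal iterates $\tilde x^l$ are conditionally independent of $m$ given $\mathcal F_j$, so $[m,\tilde x^l]=0$. It therefore suffices to prove $|x^l-\tilde x^l|^2\lesssim\tau\gamma_j$. For $l\le j$ the difference is zero.

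The derivation of \eqref{energy} used only the linear relations in \eqref{opt} and the averaging over $\bS_k$. For $k\ge j$ both runs share $\bS_k$, so \eqref{energy} holds with every vector replaced by its difference between the runs. The first two terms on the right are then nonnegative by monotonicity. For $k>j$ both parentheses are nonnegative, by \eqref{eso} and (A2). For $k=j$ the primal difference is zero and the dual difference is that of $\Delta^j$. Hence the energy of the difference at time $j$ is at most $3\gamma_j$, and each parenthesis is at least $-4\gamma_j$. The energy of the difference is thus at most $11\gamma_j$ at all times $l>j$. At those times \eqref{eso} applies to the difference, so this energy is at least $|x^l-\tilde x^l|^2/(8\tau)$. This proves \eqref{stab}.

\paragraph{Moving averages.}
For a sequence $(z^k)_{k\ge1}$ put $(Hz)^k=\sum_{j=1}^k\alpha(1-\alpha)^{k-j}z^j$ and $(Hz)^0=0$. Then $u=Hx$, and $|u^k|^2\lesssim\tau R$ for $k\le K+1$. If $\psi\ge0$ is convex and $\psi(0)=0$, Jensen's inequality gives
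\begin{equation}\label{jensen}
\sum\psi((Hz)^k)\le\sum\psi(z^k).
\end{equation}
Let $\Lambda=\alpha/\delta\ge1/2$ and $e=Hq$. Then $Au=H\zeta+e$ and $\delta e=H\Delta-H\epsilon$. Orthogonality of the $\epsilon^j$ gives $\sum|(H\epsilon)^k|^2\le\alpha\sum|\Delta^k|^2\lesssim\alpha\delta R$. Summation by parts gives
\begin{equation}\label{parts}
(H\Delta)^k=\alpha\big(y^k-(Hy)^{k-1}-(1-\alpha)^{k-1}y^0\big),
\end{equation}
so $\sum|(H\Delta)^k|^2\lesssim\alpha^2R+\alpha|y^0|^2\lesssim\alpha^2R$. Together with \eqref{smooth}, \eqref{budget} and \eqref{jensen}, we obtain
\begin{equation}\label{avg}
\sum|e^k|^2\lesssim\Lambda^2R,\qquad\sum\E P(u^k)\lesssim\Lambda^2R .
\end{equation}

\paragraph{Proof of Lemma~\ref{lem:slow}.}
Average the inequality $\la B(x)-B(u^k/2),x-u^k/2\ra\ge0$ over $x=x^1,\dots,x^k$ with the weights of $H$, and put the remaining weight $(1-\alpha)^k$ on $x=0$. With $\pi^j=\la\bb^j,x^j\ra\ge0$, the result is
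\[
\la B(u^k/2),u^k/2\ra\le(H\pi)^k-\tfrac12\la(H\bb)^k,u^k\ra .
\]
Apply \eqref{growth} at $u^k/2$ and use $P(u^k/2)\le P(u^k)$. By \eqref{budget} and \eqref{avg},
\begin{equation}\label{minty}
\frac\mu8U\le C\Lambda^2R-\frac12\sum[(H\bb)^k,u^k].
\end{equation}

To bound the last sum we separate the noise from the dual sequence. Put
\[
w^0=0,\qquad w^k=(1-p)w^{k-1}+p\hy^k,\qquad\bar w^k=w^k+\frac{w^k-w^{k-1}}p=(1+p)\hy^k-pw^{k-1}.
\]
The actual iterates satisfy $y^k=(1-p)y^{k-1}+p\hy^k+\epsilon^k$ and $\by^k=(1+p)\hy^k-py^{k-1}+(1+1/p)\epsilon^k$. So \eqref{opt} becomes
\begin{equation}\label{four}
-\bb^k=\xi^{k+1}+A^T\bar w^k+m^k+\frac{x^{k+1}-x^k}\tau,
\end{equation}
where
\[
m^k=b^k-\bb^k+\Big(1+\frac1p\Big)A^T\epsilon^k-pA^T\Big((1-p)^{k-1}y^0+\sum_{j=1}^{k-1}(1-p)^{k-1-j}\epsilon^j\Big).
\]
We apply $H$ to each of the four terms on the right of \eqref{four}, pair with $u^k$, and sum.

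The first term contributes at most $\sum\E(g^*(\xi^{k+1})+g(x^k))\lesssim R$, by the Fenchel--Young inequality and \eqref{jensen}.

For the second, the computation in \eqref{parts} gives
\[
(H\bar w)^k=(1-\alpha-\alpha/p)(Hw)^{k-1}+(\alpha+\alpha/p)w^k .
\]
This is a convex combination because $\alpha\le p/2$. Moreover $w$ is itself a moving average of $\hy$, with parameter $p$. Hence $\sum f^*((H\bar w)^k)\le\sum f^*(w^k)\le\sum f^*(\hy^k)$. The contribution is at most $\sum\E(f^*(\hy^k)+f(Au^k))\lesssim\Lambda^2R$.

By \eqref{stab}, \eqref{eso2} and \eqref{budget}, the third term contributes at most
\[
\sum\max_{1\le l\le K}\big|[m^k,x^l]\big|\lesssim\sum\gamma_k+\|A\|\sqrt{\delta R}\sqrt{\tau R}\lesssim R .
\]

The fourth term contributes
\[
\frac1\tau\sum\big[u^{k+1}-u^k-\alpha(1-\alpha)^kx^1,\,u^k\big]\le\frac1\tau\Big(\frac12|u^{K+1}|^2+|x^1|\max_{k\le K}|u^k|\Big)\lesssim R .
\]
Inserting the four bounds in \eqref{minty} proves the lemma.\qed

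\paragraph{Proof of Lemma~\ref{lem:osc}.}
Let $z^k=x^k+\tau A^Ty^{k-1}$, so that $|z^k-x^k|^2\le(\tau/\delta)|y^{k-1}|^2$. We have $\by^k=\hy^k+\Delta^k+\epsilon^k/p$, and $u^k$ is $\mathcal F_k$-measurable. Pairing \eqref{opt} with $u^k$ therefore gives
\begin{equation}\label{test}
\frac1\tau[z^k-z^{k+1},u^k]=[\xi^{k+1},u^k]+[\hy^k,(H\zeta)^k]+[\hy^k,e^k]+[\bb^k,x^k]+[\bb^k,u^k-x^k].
\end{equation}
On the right, the first two terms sum to at most $CR$ by Fenchel--Young and \eqref{jensen}. The third sums to at most $C\Lambda R$ by Cauchy--Schwarz and \eqref{avg}, and the fourth to at most $CR$.

On the left, $\sum[z^k-z^{k+1},u^k]=\sum[z^k,u^k-u^{k-1}]-[z^{K+1},u^K]$, and the boundary term has modulus at most $C\tau R$. Write $z^k=u^k+(x^k-u^k)+(z^k-x^k)$. Since $u^k-u^{k-1}=\frac\alpha{1-\alpha}(x^k-u^k)$ and $\alpha\le1/2$,
\[
[z^k,u^k-u^{k-1}]\ge\tfrac12\big(|u^k|^2-|u^{k-1}|^2\big)+\tfrac\alpha2|x^k-u^k|^2-\alpha|z^k-x^k|^2 .
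\]
Summing \eqref{test} now yields
\begin{equation}\label{W}
\frac\alpha{2\tau}W\le C\Lambda R+\sum[\bb^k,u^k-x^k].
\end{equation}
We bound the last sum in two ways. Since $|\bb^k|^2\le L[\bb^k,x^k]$, it is at most $\sqrt{CLRW}$. Alternatively, \eqref{jensen} gives
\[
\sum\la\nabla\phi(x^k),u^k-x^k\ra\le\sum\big(\phi(u^k)-\phi(x^k)\big)\le0,
\]
so by (A4) it is at most $\eta\sqrt{XW}$. Young's inequality in \eqref{W} finishes the proof.\qed

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Apply \eqref{growth} at $x^k$ and use $f(Ax^k)\le2f(\zeta^k)+\|q^k\|^2$. By \eqref{budget},
\begin{equation}\label{direct}
X\lesssim R/(\sigma\mu).
\end{equation}
Next, $X\le2U+2W$, so the two lemmas give
\begin{equation}\label{X}
X\le C\Big(\frac\tau\delta+\frac{\alpha^2}{\mu\delta^2}\Big)R+\frac{8\tau^2}{\alpha^2}\min\{\eta^2X,\ CLR\}
\end{equation}
for $\delta/2\le\alpha\le p/2$. For $\alpha>p/2$ we have $\alpha^2/\delta^2\ge1/(4\sigma)$, and \eqref{X} follows from \eqref{direct}. Thus \eqref{X} holds for every $\alpha\ge\delta/2$. The choices $\alpha=\max\{\delta,4\tau\eta\}$ and $\alpha^2=\max\{\delta^2,\tau\delta\sqrt{\mu L}\}$ give, respectively,
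\[
\frac X\tau\lesssim\Big(\frac1\delta+\frac1{\tau\mu}+\frac{\tau\eta^2}{\mu\delta^2}\Big)R,\qquad
\frac X\tau\lesssim\Big(\frac1\delta+\frac1{\tau\mu}+\frac1\delta\sqrt{\frac L\mu}\Big)R .
\]
With \eqref{direct} and \eqref{budget}, this shows $\sum N_k\lesssim MR$. By \eqref{mono},
\[
KE_K\le\sum E_k+2K^2\tau\varsigma^2\le C_1M(E_0+K\tau\varsigma^2)+2K^2\tau\varsigma^2 .
\]
For $K=\lceil2C_1M\rceil$ we get $E_K\le E_0/2+3K\tau\varsigma^2$. Iterate this over consecutive windows, and use \eqref{mono} within the last one.\qed

\paragraph{Proof of Corollary~\ref{cor:tuned}.}
(i) We have $\mu\cK(\eta)=L+n\sigma a^2$, which gives admissibility. Also $1/(\tau\mu)=8\cK(\eta)$, and $1/\delta=n/\sigma\le\cK(\eta)$ because $\sigma^2a^2\ge\mu$. If $\sigma=1$, the third entry of the minimum in \eqref{M} is $8\cK(\eta)$. If $\sigma<1$, then $\omega/(\mu\delta)=n\sigma a^2/\mu\le\cK(\eta)$. In that case either $\eta\le\omega$ and the first entry is at most $\tau\mu\cK(\eta)^2=\cK(\eta)/8$, or $\omega=\sqrt{\mu L}$ and the second entry is at most $\cK(\eta)$.

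(ii) As in (i), the step sizes are admissible and $1/\delta+1/(\tau\mu)\le9\cK(0)$. Condition on the starting point and take $\alpha=\delta/2$. Since $\sum x^k=\sum u^k+\frac{1-\alpha}\alpha u^K$, Lemma~\ref{lem:slow} and \eqref{budget} give
\[
\frac{|x_{(K)}|^2}\tau+\frac{|y_{(K)}|^2}\delta\lesssim\Big(\frac1{K\tau\mu}+\frac1{K^2\delta^2}+\frac1{K\delta}\Big)R .
\]
The left side is therefore at most $R/2$ when $C_0$ is large enough.\qed

\section{Lower Bounds for TOS-SPDHG-RED}

We now construct problems on which the preceding rates are attained. The informal picture is as follows. The dual variable follows $Ax^k$ with a lag of about $1/\delta$ iterations. A nonexpansive denoiser can turn the error by an angle $\tau\nu$ per iteration while damping it only by $O(\tau\nu^2/L)$. When $\tau\nu\gg\delta$, the dual variable averages this rotation out, and the data term barely acts on the error. Shortening the lag forces a smaller $\tau$, which slows down other directions.

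\begin{definition}
Let $a^2\ge\mu$ and $L\ge2\mu$, and let $\cV$ be a finite, possibly empty, subset of $(0,\min\{\eta,L/2\}]$. The problem $\mathcal I(\cV)$ has $f_i=\frac12\|\cdot\|^2$, $g=h=0$ and $\lambda=L/2$. Its primal space is an orthogonal sum of \emph{cells}, each a copy of $\mathbb C=\mathbb R^2$. Every block $i$ owns one cell of each of the types
\[
(c,\beta)=(0,L),\qquad(a,0),\qquad(\sqrt\mu,\mu),\qquad(\sqrt\mu,\ 2\nu^2/L+\ii\nu)\quad(\nu\in\cV).
\]
The map $A_i$ multiplies each cell owned by $i$ by its number $c$ and discards the other cells. The denoiser $\cD$ multiplies each cell by $1-2\beta/L$.
\end{definition}

With the trivial group, $B$ multiplies each cell by $\beta$. Every type has $|\beta|^2\le L\re\beta$, so $\cD$ is nonexpansive. The operator $A^TA+B$ is $\mu$-strongly monotone, and the skew part of $B$ has norm at most $\eta$. Hence (A1)--(A4) hold, with $x^\star=0$. We have $\|A_i\|=a$, and the ranges of the $A_i^T$ are orthogonal, so \eqref{eso} holds with $v=a^2$ for every sampling with equal marginals. If $\cV$ is empty, $B$ is the gradient of a convex quadratic and the iteration is an instance of TOS-SPDHG.

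\subsection{Lower bound analysis}

Run TOS-SPDHG-RED on $\mathcal I(\cV)$ with arbitrary parameters, admissible or not, and let
\[
\rho=\sup_{x^0,y^0}\ \limsup_{k\to\infty}\big(\E\|x^k\|^2\big)^{1/(2k)} .
\]
For $\rho<1$ we measure the number of block updates per digit by $\E|\bS|/(1-\rho)$. Fix a block $i$ and put
\[
p=p_i,\qquad s=\frac{\sigma_i}{1+\sigma_i},\qquad\delta_i=ps,\qquad\chi=\tau\mu s(p+\theta).
\]
The first lemma shows that convergence itself forces a step-size condition. The second exhibits the slow modes.

\begin{lemma}\label{lem:nec}
If $\rho<1$, then $\tau L<2$, $\tau sa^2<4p$ and $\theta\tau sa^2<2p$.
\end{lemma}

\begin{lemma}\label{lem:modes}
Let $\rho<1$. If $s(p+\theta)=1$, then $1-\rho\le2\tau\mu=2\chi$. Otherwise $1-\rho\le4\min\{\delta_i,\tau\mu\}$, and
\begin{equation}\label{rot}
1-\rho\le\frac{8\tau\nu^2}L+\frac{4\mu\delta_i^2}{\tau\nu^2}+2\chi\qquad\text{for every }\nu\in\cV .
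\end{equation}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $a^2\ge\mu>0$, $L\ge2\mu$ and $\eta\ge0$.
\begin{itemize}
\item[(i)] For every choice of parameters that is admissible with $v=a^2$, there is a set $\cV$ with at most one element for which $1-\rho\le C/M$.
\item[(ii)] Let $\cV=\{2^{-j}\omega:\ 1\le j\le\lceil\log_2(\omega/\mu)\rceil\}$. On the single problem $\mathcal I(\cV)$, for every sampling $\bS$, all $\tau,\sigma_1,\dots,\sigma_n>0$ and all $\theta\ge0$, either $\rho\ge1$ or
\[
\frac{\E|\bS|}{1-\rho}\ge\frac{\cK(\eta)}C .
\]
\end{itemize}
\end{theorem}

Part (i) shows that the rate in Theorem~\ref{thm:upper} is sharp for each admissible choice. Part (ii) shows that Corollary~\ref{cor:tuned}(i) cannot be improved by mini-batches, importance sampling, larger steps or another $\theta$, even if these are tuned to the instance. The same instance separates the two denoising algorithms.

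\begin{corollary}\label{cor:ered}
On the problem in Theorem~\ref{thm:lower}(ii), let $G$ consist of the identity and the reflection that conjugates every cell. With uniform serial sampling, $\theta=1$, $\sigma=\sqrt\mu/a$ and $\tau=1/(8\mu\cK(0))$, TOS-SPDHG-eRED converges in mean square to the same solution $x^\star=0$. It needs $O(\kappa_D+\sqrt{n\kappa_A})$ block updates per digit, without restarts.
\end{corollary}

Both algorithms make one denoiser call per iteration. For $\kappa_A=n^{5/3}$, $\kappa_D=n^{4/3}$ and $\eta=\sqrt{\mu L}$, the equivariant one is faster than every such tuning of TOS-SPDHG-RED by a factor of order at least $n^{1/3}$. This example has $\varsigma=0$. In general the averaged denoiser has a different solution, and Theorem~\ref{thm:upper} gives convergence only up to the term in $\varsigma^2$.

\subsection{Lower bound proof}

The cells evolve separately. On a cell of type $(c,\beta)$ owned by block $i$, let $(x,y)$ denote the components of $(x^{k+1},y^k)$. Let $\iota$ be the indicator of $i\in\bS_k$, which is independent of $(x,y)$. One iteration reads
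\begin{equation}\label{cell}
y^+=y+\iota s(cx-y),\qquad x^+=(1-\tau\beta)x-\tau c\big(y+\iota(1+\theta/p)s(cx-y)\big).
\end{equation}

\paragraph{Proof of Lemma~\ref{lem:nec}.}
The cell $(0,L)$ gives $|1-\tau L|<1$. On the cell $(a,0)$ start from $x^0=1$ and $y^0=0$, so that all values are real. Put
\[
t=\tau a^2,\qquad q=s+\theta ts/p,\qquad m=q+ts,\qquad d=ax-y .
\]
Then $y^+=y+\iota sd$ and $d^+=d-ty-\iota md$. Averaging over $\iota$,
\begin{align*}
\E(d^+)^2-d^2&=p(m^2-2m)d^2-2t(1-pm)\,dy+t^2y^2,\\
\E(d^+y^+)-dy&=ps(1-m)d^2-p(m+ts)\,dy-ty^2,\\
\E(y^+)^2-y^2&=ps^2d^2+2ps\,dy .
\end{align*}
For the quadratic form $\Psi=d^2+t\,dy+\frac{t(2-pm+pts)}{2ps}\,y^2$, the terms in $dy$ and $y^2$ cancel:
\[
\E\Psi^+-\Psi=\big(ts-p(q+ts/2)(2-q)\big)d^2 .
\]
Initially $\Psi=a^2>0$. Since $\rho<1$, $x$ tends to zero in mean square. So does $y$, because $y^+=(1-\iota s)y+\iota sax$ and $\E(1-\iota s)^2<1$. Hence $\E\Psi\to0$, which forces
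\[
ts<p(q+ts/2)(2-q).
\]
It follows that $q<2$, and so $\theta ts<2p$. Rearranging gives $ts\big(1-p(2-q)/2\big)<pq(2-q)$. The parenthesis on the left is at least $q/2$, so $ts<4p$.\qed

\paragraph{Proof of Lemma~\ref{lem:modes}.}
By \eqref{cell}, on a cell with $c=\sqrt\mu$ the mean of $(x,y)$ is multiplied at each iteration by $I-J$, where
\[
J=\begin{pmatrix}\tau\beta+\chi&\tau\sqrt\mu\,(1-s(p+\theta))\\-\delta_i\sqrt\mu&\delta_i\end{pmatrix}.
\]
We have $\tau\beta\ne1$, since either $\beta$ is not real or $\tau\beta=\tau\mu\le\tau L/2<1$. So every value of $(x^1,y^0)$ arises from some initial point. If $s(p+\theta)=1$, the mean of $x$ on the cell $\beta=\mu$ is multiplied by $1-2\tau\mu$, which proves the first claim.

Otherwise the upper right entry of $J$ is nonzero, so every eigenvector has $x\ne0$. Write the eigenvalues as $z_j=\ell_j+\ii t_j$, $j=1,2$. Since $\E\|x^k\|^2\ge\|\E x^k\|^2$, we get $\rho\ge|1-z_j|$, and therefore $0<1-\rho\le\min_j\ell_j$. The trace and determinant of $J$ are
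\[
c_1=\tau\beta+\chi+\delta_i,\qquad c_0=\tau\delta_i(\beta+\mu).
\]
For $\beta=\mu$, the eigenvalue of smaller modulus satisfies $|z_j|\le2c_0/c_1\le4\min\{\delta_i,\tau\mu\}$.

Now let $\beta=2\nu^2/L+\ii\nu$. Put $b=2\tau\nu^2/L$, $S=\ell_1+\ell_2=b+\chi+\delta_i$ and $\Gamma=S^2+(t_1-t_2)^2$. Expanding $c_1=z_1+z_2$ and $c_0=z_1z_2$ gives the Hurwitz identity
\[
\ell_1\ell_2\Gamma=\re(c_1)\re(c_1\bar c_0)-(\im c_0)^2=\delta_i\big(S^2(b+\tau\mu)+(b+\chi)\tau^2\nu^2\big).
\]
We have $t_1+t_2=\tau\nu$ and $t_1t_2=\ell_1\ell_2-\re c_0\le S^2/4$, so $\Gamma\ge\max\{S^2,\tau^2\nu^2\}$. As $\delta_i\le S$,
\[
\min_j\ell_j\le\frac{2\ell_1\ell_2}S\le4b+2\chi+\frac{2\mu\delta_iS}{\tau\nu^2}.
\]
If $b+\chi\le\delta_i$, then $S\le2\delta_i$ and this gives \eqref{rot}. If not, then $\min_j\ell_j\le S/2\le b+\chi$, which also gives \eqref{rot}.\qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
We may assume $\rho<1$.

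(i) Here $s\le1/2$ and $\theta=1$, so $s(p+\theta)=1$ only if $p=\sigma=1$. In that case $M\le3/(\tau\mu)$, and the first claim of Lemma~\ref{lem:modes} suffices. Otherwise $1-\rho\le4\min\{\delta,\tau\mu\}$ for every $\cV$, since $\delta_i\le\delta$. Let $Z$ be the minimum in \eqref{M}. If $Z\le1/(\tau\mu)$, take $\cV$ empty. If not, take $\cV=\{\nu\}$ with $\nu^2=Z\mu\delta^2/(2\tau)$. The three entries of the minimum give, in turn,
\[
\nu\le\eta,\qquad\nu^2\le\frac L{2\tau Z}\le\frac{\mu L}2\le\frac{L^2}4,\qquad\chi\le2\tau\sigma\mu\le\frac2Z .
\]
So $\nu$ is allowed, and \eqref{rot} gives $1-\rho\le16/Z$.

(ii) If $\cV$ is nonempty, then $\omega=\min\{\eta,\sqrt{\mu L}\}$, so its elements are allowed. Choose a block with $p=p_i\le\E|\bS|/n$, and put
\[
t=\frac{\tau a\sqrt\omega}p,\qquad\ell=\frac{\mu p}{a\sqrt\omega}.
\]
By the definitions and Lemma~\ref{lem:nec},
\[
\tau\mu=t\ell,\qquad\delta_i\le\frac{4\omega\ell}{t\mu},\qquad\chi\le\frac{6\mu p}{a^2}.
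\]
We claim that $1-\rho\le264\,\ell+2\chi$. Lemma~\ref{lem:modes} gives this at once if $s(p+\theta)=1$, if $t\le1$, or if $t\ge\omega/\mu$. In the remaining case there is $\nu\in\cV$ with $\omega/(2t)<\nu\le\omega/t$. Since $\omega^2\le\mu L$,
\[
\frac{\tau\nu^2}L\le\frac\ell t,\qquad\frac{\mu\delta_i^2}{\tau\nu^2}\le\frac{64\,\ell}t,
\]
and the claim follows from \eqref{rot}. Consequently
\[
\frac{\E|\bS|}{1-\rho}\ge\frac{na\min\{a,\sqrt\omega\}}{276\,\mu}=\frac{\cK(\eta)-\kappa_D}{276}.
\]
Finally, the two lemmas give $1-\rho\le4\tau\mu\le8/\kappa_D$, and $\E|\bS|\ge1$. So the same ratio is also at least $\kappa_D/8$.\qed

\paragraph{Proof of Corollary~\ref{cor:ered}.}
The two maps $B_r$ multiply a cell by $\beta$ and by $\bar\beta$. Their mean multiplies it by $\re\beta\ge0$. So (A1)--(A4) hold with the same $L$ and $\mu$, with $\eta=0$ and with $x^\star=0$. Also $\varsigma=0$, and Corollary~\ref{cor:tuned}(i) applies.\qed

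\section{Conclusion}

For smooth convex data terms, nonexpansive denoisers and quadratic growth of the whole problem, we have matched upper and lower bounds on the mean-square rate of TOS-SPDHG-RED with constant scalar step sizes, when $\kappa_A\ge n$ and $\kappa_D\ge2$. Replacing a gradient by a denoiser leaves the admissible step sizes unchanged, but it can multiply the accelerated term $\sqrt{n\kappa_A}$ by $\kappa_D^{1/4}$, and by no more. The loss belongs to the iteration and not to the problem class, since a restart removes it. On our example the equivariant variant removes it too. Our results do not cover matrix-valued or time-varying step sizes, nonsmooth data terms, or priors that violate (A2), and we have not optimized the constants.

\begin{thebibliography}{99}\small
\bibitem[Alacaoglu et~al.(2022)]{alacaoglu} A.~Alacaoglu, O.~Fercoq and V.~Cevher. On the convergence of stochastic primal-dual hybrid gradient. \emph{SIAM J. Optim.}, 32(2), 2022.
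\bibitem[Applegate et~al.(2023)]{applegate} D.~Applegate, O.~Hinder, H.~Lu and M.~Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Math. Program.}, 201, 2023.
\bibitem[Azizian et~al.(2020)]{azizian} W.~Azizian, D.~Scieur, I.~Mitliagkas, S.~Lacoste-Julien and G.~Gidel. Accelerating smooth games by manipulating spectral shapes. In \emph{AISTATS}, 2020.
\bibitem[Bousquet and Elisseeff(2002)]{bousquet} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2, 2002.
\bibitem[Chambolle et~al.(2018)]{cers} A.~Chambolle, M.~J. Ehrhardt, P.~Richt\'arik and C.-B. Sch\"onlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. \emph{SIAM J. Optim.}, 28(4), 2018.
\bibitem[Condat(2013)]{condat} L.~Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. \emph{J. Optim. Theory Appl.}, 158(2), 2013.
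\bibitem[Driggs et~al.(2024)]{driggs} D.~Driggs, M.~J. Ehrhardt, C.-B. Sch\"onlieb and J.~Tang. Practical acceleration of the Condat--V\~u algorithm. arXiv:2403.17100, 2024.
\bibitem[Fercoq(2022)]{fercoq} O.~Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041, 2022.
\bibitem[Fercoq and Richt\'arik(2015)]{approx} O.~Fercoq and P.~Richt\'arik. Accelerated, parallel, and proximal coordinate descent. \emph{SIAM J. Optim.}, 25(4), 2015.
\bibitem[Lan and Zhou(2018)]{lan} G.~Lan and Y.~Zhou. An optimal randomized incremental gradient method. \emph{Math. Program.}, 171, 2018.
\bibitem[Reehorst and Schniter(2019)]{reehorst} E.~T. Reehorst and P.~Schniter. Regularization by denoising: clarifications and new interpretations. \emph{IEEE Trans. Comput. Imaging}, 5(1), 2019.
\bibitem[Renaud et~al.(2024)]{renaud} M.~Renaud, A.~Leclaire and N.~Papadakis. Equivariant denoisers for image restoration. arXiv:2412.05343, 2024.
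\bibitem[Romano et~al.(2017)]{romano} Y.~Romano, M.~Elad and P.~Milanfar. The little engine that could: regularization by denoising (RED). \emph{SIAM J. Imaging Sci.}, 10(4), 2017.
\bibitem[Sadiev et~al.(2026)]{sadiev} A.~Sadiev, L.~Condat and P.~Richt\'arik. A unified primal-dual recipe for accelerating three-operator splitting methods. arXiv:2605.26985, 2026.
\bibitem[Tang et~al.(2022)]{tang} J.~Tang, M.~Ehrhardt and C.-B. Sch\"onlieb. Stochastic primal-dual three operator splitting algorithm with extension to equivariant regularization-by-denoising. arXiv:2208.01631, 2022 (revised version).
\bibitem[Terris et~al.(2024)]{terris} M.~Terris, T.~Moreau, N.~Pustelnik and J.~Tachella. Equivariant plug-and-play image reconstruction. In \emph{CVPR}, 2024. arXiv:2312.01831.
\bibitem[V\~u(2013)]{vu} B.~C. V\~u. A splitting algorithm for dual monotone inclusions involving cocoercive operators. \emph{Adv. Comput. Math.}, 38(3), 2013.
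\bibitem[Wang and Xiao(2017)]{wang} J.~Wang and L.~Xiao. Exploiting strong convexity from data with primal-dual first-order algorithms. In \emph{ICML}, 2017. arXiv:1703.02624.
\bibitem[Woodworth and Srebro(2016)]{woodworth} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NIPS}, 2016. arXiv:1605.08003.
\bibitem[Zames and Falb(1968)]{zames} G.~Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6(1), 1968.
\bibitem[Zhang and Xiao(2017)]{zhang} Y.~Zhang and L.~Xiao. Stochastic primal-dual coordinate method for regularized empirical risk minimization. \emph{J. Mach. Learn. Res.}, 18, 2017.
\end{thebibliography}

\end{document}
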